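# Quantitative Lie-Semigroup Structure of Markovian Quantum Channels: In Fixed Dimension, Polynomially Many Exponentials Approximate Every Infinitesimal Divisible Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kossakowski-Lindblad generators of an $N$-level system form a Lie wedge, and finite products of their exponentials are dense in the infinitesimal divisible channels. We make this statement quantitative for each fixed $N\ge2$. (i) Every infinitesimal divisible channel, invertible or not, lies within $\varepsilon\le 1/2$ of a product of at most $\varepsilon^{-a}$ exponentials. The exponent $a$ is not explicit, but it depends on $N$ alone, so the duration and strength of the underlying evolution play no role. (ii) Some time dependent Markovian channels arbitrarily close to the identity need on the order of $\varepsilon^{-1/2}$ factors. (iii) With free unitary control, the least number of dissipators that generate, up to $\varepsilon$, all time dependent Markovian channels with determinant above a fixed bound in $(0,1)$ is of exact order $\varepsilon^{-(N^2-3)/2}$. By (i), in fixed dimension the distance to the infinitesimal divisible channels can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.

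## I. Introduction

Which channels can be produced by a master equation of Kossakowski-Lindblad form [1, 2] with time dependent coefficients? Wolf and Cirac [3] showed that, up to closure, these are the infinitesimal divisible channels, and that each of them is a limit of finite products of time independent Markovian channels. Dirr, Helmke, Kurniawan and Schulte-Herbrüggen [4] placed this in Lie-semigroup theory. Their main result is that the generators form a global Lie wedge, and that the Lie semigroup it generates is the closure, among invertible maps, of the time dependent Markovian channels.

Both results are density statements. They do not say how many factors are needed, nor how much of the wedge.

On the number of factors, Kliesch *et al.* [5] proved that averaging a bounded generator over $n$ time steps causes an error $O(t^2/n)$, where $t$ is the total duration. This bound is not uniform over the semigroup. It deteriorates as the determinant tends to zero and is void for singular channels, such as those arising from resets and Zeno limits. For qubits there are explicit descriptions [3, 6]. In higher dimensions, later work has given necessary conditions on singular values [7] and structure theorems for subwedges [8]. To our knowledge, no uniform rate was known.

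On the part of the wedge that is needed, Bacon *et al.* [9] showed that, given unitary control, a one-parameter family of dissipators is necessary and sufficient to obtain all qubit generators exactly. They counted $N^2-3$ parameters for $N$ levels and asked whether approximate universality permits smaller sets. Continuous universal families for all $N$ were constructed in [10].

Here we prove a polynomial bound on the number of factors that holds on the whole semigroup and on its singular boundary. We show that polynomial growth cannot be avoided. We also determine the order of the number of dissipators for determinants bounded away from zero.

## Starting Point

Fix $N\ge2$. Superoperators act on the real space $\mathfrak{her}(N)$ of Hermitian matrices. We write $\|\cdot\|$ for the operator norm induced by the trace norm, in which channels are contractions. The Hilbert-Schmidt norm is $|\cdot|$, the trace of a superoperator is $\operatorname{Tr}$, and $\operatorname{Ad}_A(\rho)=A\rho A^\dagger$. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend on $N$ only.

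Put
$$D_W(\rho)=W\rho W^\dagger-\tfrac12(W^\dagger W\rho+\rho W^\dagger W).$$
A *dissipator* is a sum $\sum_kD_{W_k}$ with traceless *jump operators* $W_k$. Fewer than $N^2$ terms always suffice. The dissipators form a closed convex cone $\mathfrak d$, invariant under unitary conjugation. The Kossakowski-Lindblad wedge is
$$\mathfrak w=\{-\mathrm i\operatorname{ad}_H+D \mid H\in\mathfrak{her}(N),\ D\in\mathfrak d\}.$$

Let $\mathbf F$ be the set of finite products of elements of $\exp\mathfrak w$. Its closure among invertible maps is the Lie semigroup $\mathbf T$ of [4]. Its closure $\overline{\mathbf T}$ among all maps is the set of infinitesimal divisible channels [3, Thm. 16].

For $\mathcal D\subset\mathfrak d$, let $\mathbf T[\mathcal D]$ be the closed semigroup generated by all unitary channels and all $e^{tD}$ with $t\ge0$, $D\in\mathcal D$. By the Trotter formula, it contains $\exp(-\mathrm i\operatorname{ad}_H+D)$ whenever $D$ lies in the closed convex cone spanned by the unitary conjugates of $\mathcal D$.

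**Main Theorem.** *Let $N\ge2$.*

**(a)** *There is $a=a(N)$ such that, for every $\varepsilon\in(0,\frac12]$, every $\Phi\in\overline{\mathbf T}$ is within $\varepsilon$ of a product*
$$\operatorname{Ad}_U e^{D_n}\cdots e^{D_1},\qquad n+1\le\varepsilon^{-a},$$
*with $U$ unitary, $D_i\in\mathfrak d$ and $-\operatorname{Tr}D_i\le1$.*

**(b)** *For small $s>0$ there are $\Phi_s\in\mathbf T$ with $\|\Phi_s-\mathrm{id}\|=O(s)$ such that, for all $n\ge1$,*
$$c\,s^3n^{-2}\le\operatorname{dist}\big(\Phi_s,(\exp\mathfrak w)^n\big)\le C\,s^3n^{-2}.$$
*The lower bound also holds for $\operatorname{dist}(\Phi_s,\mathbf T[\mathcal D])$ whenever $\mathcal D$ has at most $n$ elements.*

**(c)** *Fix $\tau_0>0$. Let $m(\varepsilon)$ be the least size of a set $\mathcal D\subset\mathfrak d$ such that every $\Phi\in\mathbf T$ with $\det\Phi\ge e^{-\tau_0}$ is within $\varepsilon$ of $\mathbf T[\mathcal D]$. Then, with constants depending on $N$ and $\tau_0$,*
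$$m(\varepsilon)\asymp\varepsilon^{-(N^2-3)/2}\qquad(\varepsilon\to0).$$

Section II collects the tools, Section III proves the theorem, and Section IV gives an algorithmic consequence.

## II. Fundamentals of Dissipation and Idempotent Channels

### A. Dissipation and Averaging

On $\mathbf T$ define the *dissipation* $\tau(\Phi)=-\log\det\Phi$. It is continuous and additive under products. For $L=-\mathrm i\operatorname{ad}_H+\sum_kD_{W_k}$ with traceless $W_k$, one has
$$\tau(e^L)=-\operatorname{Tr}L=N\sum_k|W_k|^2,\tag{1}$$
cf. [3, Thm. 6]. Since $\|D_W\|\le2|W|^2$, every dissipator satisfies $\|D\|\le-\operatorname{Tr}D$.

If $Q$ is any channel, then $Q-\mathrm{id}\in\mathfrak w$ [3, Lemma 1]. The eigenvalues of $Q$ lie in the unit disc, so $\tau(e^{Q-\mathrm{id}})\le2N^2$.

The following is the averaging estimate of [5], taken in the interaction picture.

**Lemma II.1.** *Let $\Psi\in\mathbf F$, $\tau=\tau(\Psi)$ and $n\ge1$. There are a unitary $U$ and $D_i\in\mathfrak d$ with $-\operatorname{Tr}D_i=\tau/n$ and*
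$$\|\Psi-\operatorname{Ad}_Ue^{D_n}\cdots e^{D_1}\|\le\tau^2/n .$$

**Proof.** Write $\Psi$ as the propagator of a piecewise constant generator, and pass to the interaction picture of its Hamiltonian part. Then $\Psi=\operatorname{Ad}_UY$, where $Y$ is the propagator of some $D(t)\in\mathfrak d$ with $-\int\operatorname{Tr}D(t)\,dt=\tau$.

Cut the time axis into $n$ intervals, each contributing $h=\tau/n$ to this integral. Let $D_i$ be the integral of $D(t)$ over the $i$-th interval. By iterating the integral equation once and using contractivity, both $e^{D_i}$ and the propagator over that interval are within $h^2/2$ of $\mathrm{id}+D_i$. The total error is therefore at most $nh^2$. ∎

### B. Idempotent Channels

Let $\mathfrak a=\bigoplus_k\mathfrak{her}(n_k)$ with $\sum_k n_k\le N$. The decreasingly ordered list $(n_k)$ is the *type* of $\mathfrak a$, and there are finitely many types. A *standard embedding* $\iota:\mathfrak a\to\mathfrak{her}(N)$ is a channel of the form
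$$\iota\Big(\bigoplus_kx_k\Big)=\sum_kJ_k(x_k\otimes\sigma_k)J_k^\dagger ,$$
where the $\sigma_k$ are states and the $J_k$ are isometries with mutually orthogonal ranges.

We use two known results.

* The Hermitian fixed points of a channel form the range of a standard embedding [11]. Hence an idempotent channel factorises as $E=\iota\pi$ with $\pi\iota=\mathrm{id}_{\mathfrak a}$. The channel $\pi$ is $E$ followed by compression to the blocks and partial traces.
* Łojasiewicz's inequality [12, Cor. 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\theta$ for some $C$ and $\theta\in(0,1]$.

Apply the second result on the set of channels, with $f(Y)=|Y^2-Y|$ and $g$ the Euclidean distance to the idempotent channels. It gives $\theta=\theta(N)$ such that every channel $Y$ admits an idempotent channel $E$ with
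$$\|Y-E\|\le C\|Y^2-Y\|^\theta.\tag{2}$$

Passing from one embedding to another costs little dissipation.

**Lemma II.2.** *Let $\iota,\iota'$ be standard embeddings of the same $\mathfrak a$, and let $\beta\in(0,\frac12]$. There is $R\in\mathbf F$ with $\|R\iota-\iota'\|\le\beta$ and $\tau(R)\le C\log(1/\beta)$.*

**Proof.** Put $P_0=1-\sum_kJ_kJ_k^\dagger$. For any states $\omega_k$,
$$Q(\rho)=\sum_kJ_k\big(\operatorname{tr}_2(J_k^\dagger\rho J_k)\otimes\omega_k\big)J_k^\dagger+P_0\rho P_0$$
is an idempotent channel that replaces $\sigma_k$ by $\omega_k$ in $\iota$. Two standard embeddings of $\mathfrak a$ whose states are all pure differ by a unitary channel. Thus $\iota'=Q'\operatorname{Ad}_UQ\,\iota$ for suitable idempotent channels $Q,Q'$ of this kind.

Replace $Q$ by $e^{t(Q-\mathrm{id})}=Q+e^{-t}(\mathrm{id}-Q)$, and likewise $Q'$. The error is at most $4e^{-t}$ and the dissipation is at most $2N^2t$. Take $t=\log(4/\beta)$. ∎

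### C. Channels with Determinant Close to One

Let $\mathbf G$ be the set of channels on $\mathfrak a$ with $|\det|=1$. It is a compact subsemigroup of $GL(\mathfrak a)$, hence a compact Lie group [13].

The adjoint of $\alpha\in\mathbf G$ and its inverse are unital and completely positive. The Schwarz inequality, applied to both, shows that they are $*$-automorphisms. So $\alpha$ permutes blocks of equal size and conjugates them by unitaries. In particular, $\alpha$ is a Hilbert-Schmidt isometry, and $\iota\alpha$ is a standard embedding whenever $\iota$ is.

**Lemma II.3.** *Every channel $\Lambda$ on $\mathfrak a$ satisfies*
$$\operatorname{dist}(\Lambda,\mathbf G)\le C(1-|\det\Lambda|).$$

**Proof.** Suppose not. Then there are channels $\Lambda_n$, at Euclidean distance $h_n>0$ from $\mathbf G$, with $(1-|\det\Lambda_n|)/h_n\to0$. The $h_n$ are bounded, so $|\det\Lambda_n|\to1$, and compactness gives $h_n\to0$.

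After multiplying by elements of $\mathbf G$, we may assume that $\mathrm{id}$ is a point of $\mathbf G$ nearest to $\Lambda_n$. Along a subsequence, $(\Lambda_n-\mathrm{id})/h_n\to L$. Here $|L|=1$, and $L$ is orthogonal to the Lie algebra of $\mathbf G$.

From $\det\Lambda_n=1+h_n\operatorname{Tr}L+o(h_n)$ we get $\operatorname{Tr}L=0$. For $t\ge0$, the map $e^{tL}=\lim_n\Lambda_n^{\lfloor t/h_n\rfloor}$ is thus a channel of determinant one. So $L$ belongs to the Lie algebra of $\mathbf G$, a contradiction. ∎

*Further Notes and References.* For a full matrix algebra, Lemma II.3 with a square root on the right-hand side is [3, Thm. 7]. We need the linear bound. Approximating a channel $\Lambda$ near the identity by $e^{\Lambda-\mathrm{id}}$ is also an idea from [3]. Organising long products around idempotents, as we do next, is in the spirit of Simon's factorisation forests [14].

## III. Developments for the Semigroup of Markovian Channels

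### A. Shortening Long Evolutions

A very long evolution often returns close to a channel it has visited before, and it is tempting to delete these loops. At resolution $\delta$, however, the available bound on the number of deletions is a high power of $1/\delta$, while each deletion costs an error $\delta$.

We use the returns only to locate idempotents. These are labelled by their type and by a single real number, rounded to precision $\eta$. Travel between equal labels can then be imitated with error $O(\eta^2)$, and there are only about $1/\eta$ labels.

**Theorem III.1.** *There is $b=b(N)$ such that, for every $\Phi\in\mathbf F$ and $\varepsilon\in(0,\frac12]$, some $\Psi\in\mathbf F$ satisfies*
$$\|\Phi-\Psi\|\le\varepsilon,\qquad\tau(\Psi)\le\varepsilon^{-b}.$$

**Proof.** Define
$$s_r(X)=\min\{\|X-F\|:\operatorname{rank}F<r\}.$$
These numbers are 1-Lipschitz in $X$ and do not increase when $X$ is composed with a channel on either side. Up to constant factors they are the singular values of $X$. An idempotent $E$ of rank at least $r$ has $s_r(E)\ge1$, because any $F$ of rank below $r$ annihilates a nonzero vector in the range of $E$.

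We prove the following by downward induction on $r=N^2,\dots,1$.

> $(H_r)$ There is $b_r$ such that the assertion holds with $b=b_r$ whenever $s_r(\Phi)\ge\varepsilon$.

For $r=N^2$ take $\Psi=\Phi$, since then $\tau(\Phi)\le N^2\log(C/\varepsilon)$. Every channel has $s_1=1$, so $(H_1)$ is the theorem.

Assume $(H_{r+1})$ and let $s_r(\Phi)\ge\varepsilon$. It suffices to treat $\varepsilon\le\varepsilon_0(N)$. For larger $\varepsilon\le\frac12$, apply the result at $\varepsilon_0$ and enlarge $b_r$. With $\theta$ from (2), put
$$\delta=\varepsilon^{1+5/\theta},\qquad\eta=\varepsilon^2 .$$

*Step 1: Pieces.* Write $\Phi=X(T,0)$, where $X(t',t)\in\mathbf F$ is the propagator of a piecewise constant generator. Every $X(t',t)$ is a factor of $\Phi$, so $s_r(X(t',t))\ge\varepsilon$.

Set $t_0=0$, and let $t_j$ be the first time after $t_{j-1}$ at which $s_{r+1}(X(t_j,t_{j-1}))=\delta$. By uniform continuity, this process ends at some $t_J\le T$. We call the maps $X(t_j,t_{j-1})$ and $X(T,t_J)$ the *pieces*. Each piece has $s_{r+1}\ge\delta$.

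Put $X_j=X(t_j,0)$. Call $j$ *recurrent* if $\|X_{j'}-X_j\|\le\delta$ for some $j<j'\le J$. The channels $X_j$ with non-recurrent index are pairwise more than $\delta$ apart. Hence there are at most $C\delta^{-N^4}$ non-recurrent indices.

*Step 2: A recurrent index yields an idempotent.* Let $j,j'$ be as above and put $Y=X(t_{j'},t_j)$. Then
$$\|(Y-\mathrm{id})X_j\|\le\delta,\qquad s_r(X_j)\ge\varepsilon,\qquad s_{r+1}(Y)\le\delta .$$
By the first two inequalities, there is an $r$-dimensional subspace $\mathcal V$ on which $Y-\mathrm{id}$ has norm $O(\delta/\varepsilon)$. One may take the image under $X_j$ of the span of its top $r$ right singular vectors.

By the third inequality, $\|Y-F\|\le\delta$ for some $F$ of rank at most $r$. On $\mathcal V$, the map $F$ is within $O(\delta/\varepsilon)$ of the identity, so $F\mathcal V$ is its whole range. Given $x$ of norm one, we can therefore find $v\in\mathcal V$ of norm $O(1)$ with $Fx=Fv$. It follows that $Yx=v+O(\delta/\varepsilon)$, and hence
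$$\|Y^2-Y\|=O(\delta/\varepsilon).$$

By (2) there is an idempotent channel $E_j$ with $\|E_j-Y\|=O(\varepsilon^5)$. Its rank is exactly $r$, because $s_r(E_j)>0$ and $s_{r+1}(E_j)<1$. Write $E_j=\iota_j\pi_j$, with intermediate space $\mathfrak a_j$ of dimension $r$, and put $Z_j=\pi_jX_j$. For small $\varepsilon$,
$$\|\iota_jZ_j-X_j\|\le\eta^2,\qquad s_r(Z_j)\ge\varepsilon/2.\tag{3}$$

Let $\operatorname{vol}Z_j$ be the product of the $r$ singular values of $Z_j$. It lies between $c\varepsilon^r$ and $C$. Give $j$ the *label*
$$\big(\text{type of }\mathfrak a_j,\ \lfloor\eta^{-1}\log\operatorname{vol}Z_j\rfloor\big).$$
The number $\ell$ of possible labels satisfies
$$\ell\le C\eta^{-1}\log(1/\varepsilon).\tag{4}$$

*Step 3: Shortcuts.* Let $i<j$ be recurrent indices with the same label. We claim that some $S\in\mathbf F$ satisfies
$$\|SX_i-X_j\|\le C\eta^2,\qquad\tau(S)\le C\log(1/\varepsilon).\tag{5}$$

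The map $\Lambda=\pi_jX(t_j,t_i)\iota_i$ is a channel on $\mathfrak a=\mathfrak a_i=\mathfrak a_j$. By (3), $\|\Lambda Z_i-Z_j\|\le\eta^2$. The $r$ singular values of $\Lambda Z_i$ thus agree with those of $Z_j$ up to factors $1+O(\eta^2/\varepsilon)$. Since $\operatorname{vol}(\Lambda Z_i)=|\det\Lambda|\operatorname{vol}Z_i$ and the labels agree, we get $|\det\Lambda|\ge1-C\eta$.

By Lemma II.3, $\Lambda=\alpha\Lambda'$ with $\alpha\in\mathbf G$ and a channel $\Lambda'$ satisfying $\|\Lambda'-\mathrm{id}\|\le C\eta$. Therefore
$$\|\alpha e^{\Lambda'-\mathrm{id}}-\Lambda\|\le C\eta^2 .$$

The generator $L=\iota_i\Lambda'\pi_i-\mathrm{id}$ lies in $\mathfrak w$. It satisfies $L\iota_i=\iota_i(\Lambda'-\mathrm{id})$, so $e^L\iota_i=\iota_ie^{\Lambda'-\mathrm{id}}$. Lemma II.2 gives $R\in\mathbf F$ with $\|R\iota_i-\iota_j\alpha\|\le\eta^2$ and $\tau(R)\le C\log(1/\varepsilon)$.

Put $S=Re^L$. With an error $O(\eta^2)$ at each step,
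$$SX_i\approx S\iota_iZ_i\approx\iota_j\alpha e^{\Lambda'-\mathrm{id}}Z_i\approx\iota_j\Lambda Z_i\approx\iota_jZ_j\approx X_j .$$
Since $\tau(e^L)\le2N^2$, this proves (5).

*Step 4: Assembly.* Move from index $0$ to index $J$ as follows. If the current index is recurrent and its label occurs again later, take the shortcut to the last index with that label. Otherwise advance by one piece. At the end, append the piece $X(T,t_J)$.

Each label gives at most one shortcut. An advance by one piece starts either at a non-recurrent index or at the last index of a label. So the number of pieces used is at most
$$p=C\delta^{-N^4}+\ell+1 .$$

Put $\delta'=\min\{\delta,\varepsilon/(2p)\}$. By $(H_{r+1})$, each piece used can be replaced, with error at most $\delta'$, by an element of $\mathbf F$ with dissipation at most $(\delta')^{-b_{r+1}}$. Let $\Psi$ be the ordered product of the shortcuts and the replaced pieces.

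All factors are contractions, so the errors at most add. By (4) and (5),
$$\|\Psi-\Phi\|\le p\delta'+C\ell\eta^2\le\varepsilon/2+C\varepsilon^2\log(1/\varepsilon)\le\varepsilon .$$
Moreover,
$$\tau(\Psi)\le p\,(\delta')^{-b_{r+1}}+C\ell\log(1/\varepsilon).$$
This is bounded by a power of $1/\varepsilon$ whose exponent depends only on $N$ and $r$, which proves $(H_r)$. ∎

**Proof of Main Theorem (a).** Approximate $\Phi\in\overline{\mathbf T}$ within $\varepsilon/3$ by an element of $\mathbf F$. By Theorem III.1, that element is within $\varepsilon/3$ of some $\Psi\in\mathbf F$ with $\tau=\tau(\Psi)\le(3/\varepsilon)^b$. Apply Lemma II.1 with $n=\lceil1+\tau+3\tau^2/\varepsilon\rceil$. As $\varepsilon\le\frac12$, all constants can be absorbed into the exponent. ∎

### B. Channels that Determine Their Jump Operators

Both lower bounds come from one family of channels. They are one-parameter semigroups of completely positive maps, made trace preserving by a filtering operation as in [3, Sec. V].

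Fix a traceless non-normal matrix $V_0$ with distinct real eigenvalues. In particular, $\operatorname{tr}V_0^2\neq0$. Fix a small closed ball $\mathcal U$ around $V_0$ in $\mathfrak{sl}(N,\mathbb C)$. We choose it so that each $V\in\mathcal U$ can be written as $V=M\operatorname{diag}(v)M^{-1}$, with $M^{\pm1}$ uniformly bounded and the eigenvalues $v_p$ uniformly separated.

For $V\in\mathcal U$ and small $\mu\ge0$, put
$$B_\mu=\big(e^{-\mu\operatorname{Ad}_{V^\dagger}}(1)\big)^{1/2},\qquad V_\mu=B_\mu VB_\mu^{-1},\qquad\Phi_{V,\mu}=\operatorname{Ad}_{B_\mu}e^{\mu\operatorname{Ad}_V}.$$
By the choice of $B_\mu$, the map $\Phi_{V,\mu}$ preserves the trace. As a function of $\mu$, it is the propagator of
$$\rho\mapsto K_\mu\rho+\rho K_\mu^\dagger+V_\mu\rho V_\mu^\dagger,\qquad K_\mu=\dot B_\mu B_\mu^{-1}.\tag{6}$$
Trace preservation gives $K_\mu+K_\mu^\dagger=-V_\mu^\dagger V_\mu$, so (6) lies in $\mathfrak w$. Hence $\Phi_{V,\mu}\in\mathbf T$ and $\|\Phi_{V,\mu}-\mathrm{id}\|=O(\mu)$.

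For a finite set $\mathcal D\subset\mathfrak d$, represent each element by fewer than $N^2$ traceless jump operators. Let $\mathcal S$ consist of $0$ and all matrices $zUWU^\dagger$, where $z\in\mathbb C$, $U$ is unitary and $W$ is one of these jump operators.

**Proposition III.1.** *There is $s_0=s_0(N)>0$ such that, for $0<s\le s_0$, all $V\in\mathcal U$ and all finite $\mathcal D$,*
$$\int_0^{s/2}\operatorname{dist}(V_\mu,\mathcal S)^2\,d\mu\le C\operatorname{dist}\big(\Phi_{V,s},\mathbf T[\mathcal D]\big).$$

**Proof.** Let $\Psi$ be a finite product of unitary channels and maps $e^{tD}$ with $D\in\mathcal D$. Put $\zeta=\|\Psi-\Phi_{V,s}\|$. It suffices to bound the integral by $C\zeta$. The integral is $O(s)$ in any case, so we may assume $\zeta\le cs$ with $c$ small.

Write $\Psi=X(T)$, where $X(t)$ has a piecewise constant generator with Hamiltonian $H(t)$ and jump operators $W_k(t)\in\mathcal S$. Below, $\int\sum$ denotes integration over $[0,T]$ and summation over $k$. Since $\det\Psi=1-O(s)$, Eqn. (1) gives
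$$\textstyle\int\sum|W_k|^2=O(s).$$

Define $G$ by $\dot G=(-\mathrm iH-\frac12\sum_kW_k^\dagger W_k)G$ and $G(0)=1$. Differentiating $|Gx|^2$ shows that $G^{\pm1}$ are bounded, independently of $H$. Put $A_k=G^{-1}W_kG$. Then $X=\operatorname{Ad}_GZ$, where $\dot Z=\sum_k\operatorname{Ad}_{A_k}Z$ and $Z(0)=\mathrm{id}$. With $P=B_s^{-1}G(T)$,
$$\operatorname{Ad}_PZ(T)=e^{s\operatorname{Ad}_V}+O(\zeta).\tag{7}$$

In Steps 1 and 2 we conjugate all matrices by $M$ and all superoperators by $\operatorname{Ad}_M$, so that $V$ is diagonal. This changes norms by bounded factors. The off-diagonal part of a matrix $A$ is written $A^{\rm off}$.

*Step 1: The $A_k$ are nearly diagonal.* Consider the linear functional
$$\Lambda\mapsto\sum_{p\ne q}\langle p|\Lambda(|q\rangle\langle q|)|p\rangle .$$
It is non-negative on completely positive maps, equals $|A^{\rm off}|^2$ on $\operatorname{Ad}_A$, and vanishes on $e^{s\operatorname{Ad}_V}$. All terms in the Dyson series of $Z(T)$ are completely positive. Keeping the first two in (7) gives
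$$\textstyle|P^{\rm off}|^2+\int\sum|(PA_k)^{\rm off}|^2=O(\zeta).$$
Since $P^{-1}$ is bounded and $P^{\rm off}=O(\sqrt\zeta)$, the diagonal entries of $P$ are bounded away from zero. Consequently,
$$\textstyle\int\sum|A_k^{\rm off}|^2=O(\zeta).\tag{8}$$

*Step 2: The $A_k$ are nearly multiples of $V$.* Extend superoperators complex linearly and write them in the basis $|p\rangle\langle q|$. The diagonal entries of $\operatorname{Ad}_A$ are $A_{pp}\overline{A_{qq}}$, and its off-diagonal part is $O(|A|\,|A^{\rm off}|)$. By (8) and the Cauchy-Schwarz inequality, the off-diagonal part of the generator of $Z$ has $L^1$ norm $O(\sqrt\zeta)$.

Expand $Z(T)$ in powers of this off-diagonal part. The first-order term has zero diagonal. Thus $Z(T)$ has off-diagonal entries $O(\sqrt\zeta)$ and diagonal entries $e^{\Gamma_{pq}}+O(\zeta)$, where
$$\textstyle\Gamma_{pq}=\int\sum(A_k)_{pp}\overline{(A_k)_{qq}}=O(s).$$
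The off-diagonal entries of $\operatorname{Ad}_P$ are also $O(\sqrt\zeta)$. The diagonal of (7) therefore reads
$$P_{pp}\overline{P_{qq}}\,e^{\Gamma_{pq}}=e^{sv_p\overline{v_q}}+O(\zeta).$$

Multiply the equations for $(p,q)$ and $(1,1)$, and divide by those for $(p,1)$ and $(1,q)$. This eliminates $P$. All exponents are $O(s)$, so we may take principal logarithms. In terms of the vectors
$$w_k=\big((A_k)_{pp}-(A_k)_{11}\big)_p,\qquad u=(v_p-v_1)_p,$$
the result is
$$\textstyle\int\sum w_kw_k^\dagger=s\,uu^\dagger+O(\zeta).$$

Here $|u|\ge c$. Decompose $w_k=\lambda_ku+w_k^\perp$ with $w_k^\perp\perp u$. Compressing the last equation to $u^\perp$ and to $u$ gives
$$\textstyle\int\sum|w_k^\perp|^2=O(\zeta),\qquad\int\sum|\lambda_k|^2=s+O(\zeta).$$
The matrix $\Delta_k=A_k-\lambda_kV$ is traceless, and the differences between its diagonal entries and its first one are the components of $w_k^\perp$. Together with (8), this yields
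$$\textstyle\int\sum|\Delta_k|^2=O(\zeta).\tag{9}$$

*Step 3: Back to the $W_k$.* Return to the original coordinates, where (9) still holds. Put $\mu(t)=\int_0^t\sum_k|\lambda_k|^2$. Then $s/2\le\mu(T)\le2s$.

By (9), the generator of $Z$ is within $O(\sqrt\zeta)$ of $\dot\mu\operatorname{Ad}_V$ in $L^1$. Hence $Z(t)=e^{\mu(t)\operatorname{Ad}_V}+O(\sqrt\zeta)$, uniformly in $t$.

Since $X(t)$ preserves the trace, the adjoint of $Z(t)$ maps $G^\dagger G$ to $1$. Therefore $G^\dagger G=B_{\mu(t)}^2+O(\sqrt\zeta)$. The square root is Lipschitz near $1$, so the polar decomposition gives $G=U(t)\big(B_{\mu(t)}+O(\sqrt\zeta)\big)$ with $U(t)$ unitary. It follows that
$$U^\dagger W_kU=\lambda_kV_{\mu(t)}+O\big(\sqrt\zeta\,|\lambda_k|+|\Delta_k|\big).$$
The left-hand side lies in $\mathcal S$, which is invariant under complex scalars. Thus
$$|\lambda_k|^2\operatorname{dist}(V_{\mu(t)},\mathcal S)^2\le C\big(\zeta|\lambda_k|^2+|\Delta_k|^2\big).$$
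Sum over $k$, integrate, substitute $\mu=\mu(t)$ and use (9). ∎

### C. Finite Products *versus* Their Closure

**Proof of Main Theorem (b).** Take $V=V_0$ and $\Phi_s=\Phi_{V,s}$. The generator (6) is smooth in $\mu$. The exponential midpoint rule with $n$ steps has local error $O((s/n)^3)$, which gives the upper bound.

For the lower bound, let $\mathcal D$ have at most $n$ elements. We may assume that one of them is nonzero. For $A\neq0$ put
$$\kappa(A)=|\operatorname{tr}A^2|/|A|^2 .$$
For qubits, this is equivalent to the parameter used in [9]. It is invariant under scaling and unitary conjugation, so it takes at most $nN^2$ values $\kappa_j$ on $\mathcal S\setminus\{0\}$. It also satisfies $|\kappa(A)-\kappa(A')|\le4|A-A'|/|A|$. Hence
$$\operatorname{dist}(V_\mu,\mathcal S)\ge c\min_j|\kappa(V_\mu)-\kappa_j| .$$

Now $\operatorname{tr}V_\mu^2=\operatorname{tr}V^2\ne0$, whereas $|V_\mu|^2=\operatorname{tr}(V^\dagger B_\mu^2VB_\mu^{-2})$ satisfies
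$$\frac{d}{d\mu}\Big|_{\mu=0}|V_\mu|^2=\operatorname{tr}\big((V^\dagger V)^2\big)-\operatorname{tr}(V^\dagger V^\dagger VV)=\tfrac12\big|[V,V^\dagger]\big|^2>0 .$$
So for small $s$, the function $\kappa(V_\mu)$ is monotone on $[0,s/2]$, with speed at least $c$. Each $\kappa_j$ is within $\varrho$ of it on a set of measure at most $C\varrho$.

Take $\varrho=c's/n$ with $c'$ small. Then $\operatorname{dist}(V_\mu,\mathcal S)\ge c\varrho$ on at least half of $[0,s/2]$. Proposition III.1 gives
$$\operatorname{dist}(\Phi_s,\mathbf T[\mathcal D])\ge cs^3/n^2.$$
Finally, a product of $n$ elements of $\exp\mathfrak w$ lies in $\mathbf T[\mathcal D]$, where $\mathcal D$ consists of the dissipative parts of its generators. ∎

**Corollary III.1.** *For every $N\ge2$, each neighbourhood of the identity contains time dependent Markovian channels that are not finite products of time independent ones. In particular, neither $\mathbf T$ nor the semigroup of all invertible channels is locally exponential.*

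In [4], the failure of local exponentiality for $N>2$ rested on an extrapolation from numerical results.

### D. The Number of Dissipators

**Proof of Main Theorem (c).** Put $\nu=N^2-3$.

*Upper bound.* Let $W$ be traceless with $|W|=1$. By Schur's theorem, it is unitarily equivalent to an upper triangular matrix. Multiplication by a phase makes $W_{11}$ real. Conjugation by a diagonal unitary then makes the superdiagonal real. Traceless matrices of this form constitute a real vector space of dimension
$$(2N-3)+(N-1)^2=\nu+1.$$

For $\varrho\le1$, choose a $\varrho$-net $\{W_j\}$ in the unit sphere of this space, with $O(\varrho^{-\nu})$ points. Let $\mathcal D=\{D_{W_j}\}$. The compact set $\mathcal O$ of all $e^{\mathrm i\varphi}UW_jU^\dagger$ is $\varrho$-dense in the unit sphere of $\mathfrak{sl}(N,\mathbb C)$.

We now use the quadratic gain familiar from the approximation of convex bodies by polytopes [15]. Let $f$ be a real linear functional of norm one on superoperators. Then $q(W)=f(D_W)$ is a real quadratic form of norm $O(1)$. Let $W_*$ maximise $q$ on the unit sphere.

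The form $q(W_*)|W|^2-q(W)$ is positive semidefinite and vanishes at $W_*$. It is therefore at most $C|W-W_*|^2$, and so
$$\max_{\mathcal O}q\ge q(W_*)-C\varrho^2.$$
By the separation theorem, every $D_W$ with $W$ traceless and $|W|=1$ is within $C\varrho^2$ of the convex hull of $\{D_{W'}\mid W'\in\mathcal O\}$.

In each factor of $\Phi\in\mathbf F$, replace every $D_{W_k}$ accordingly, with error $C\varrho^2|W_k|^2$. Duhamel's formula gives $\|e^L-e^{L'}\|\le\|L-L'\|$ for $L,L'\in\mathfrak w$. By (1),
$$\operatorname{dist}(\Phi,\mathbf T[\mathcal D])\le C\varrho^2\tau(\Phi).\tag{10}$$
This extends to $\mathbf T$ by continuity. Taking $\varrho^2=\varepsilon/(C\tau_0)$ gives $m(\varepsilon)\le C(\tau_0/\varepsilon)^{\nu/2}$ for small $\varepsilon$.

*Lower bound.* Fix $s\le s_0$ so small that $\tau(\Phi_{V,s})\le\tau_0$ for all $V\in\mathcal U$, and that $V\mapsto V_\mu-V$ is $\frac12$-Lipschitz on $\mathcal U$ for all $\mu\le s$.

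Let $\mathcal D$ have at most $m$ elements, where $m\ge1$. The part of $\mathcal S$ within distance one of the matrices $V_\mu$ lies in at most $mN^2$ uniformly Lipschitz images of the product of a disc with $SU(N)$. That product has dimension $N^2+1$. Hence, for $\varrho\le1$, this part of $\mathcal S$ is covered by $Cm\varrho^{-(N^2+1)}$ balls of radius $\varrho$.

Under $V\mapsto V_\mu$, the preimage of a ball of radius $2\varrho$ has diameter at most $8\varrho$. Since $\mathcal U$ has real dimension $2N^2-2$, for each $\mu\le s$ we obtain
$$\operatorname{meas}\{V\in\mathcal U\mid\operatorname{dist}(V_\mu,\mathcal S)<\varrho\}\le Cm\varrho^{\nu}.$$
For $\varrho=cm^{-1/\nu}$ with $c$ small, this is at most half the measure of $\mathcal U$.

Average the left-hand side of Proposition III.1 over $\mathcal U$. It follows that some $V\in\mathcal U$ satisfies
$$\operatorname{dist}(\Phi_{V,s},\mathbf T[\mathcal D])\ge c\,s\,m^{-2/\nu}.$$
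Therefore $m(\varepsilon)\ge(cs/\varepsilon)^{\nu/2}$ for small $\varepsilon$. ∎

**Corollary III.2.** *For fixed $N$ and $\varepsilon\in(0,\frac12]$, there is a set $\mathcal D$ of size polynomial in $1/\varepsilon$ such that $\mathbf T[\mathcal D]$ is $\varepsilon$-dense in all of $\overline{\mathbf T}$.*

**Proof.** Combine Theorem III.1 with (10). ∎

## IV. Relation to Computational Tasks

In fixed dimension, time independent Markovianity can be tested algorithmically [16]. In the time dependent case, a search over products can confirm that a channel is close to $\overline{\mathbf T}$. Part (a) of the Main Theorem says when this search may stop, so it can also confirm that a channel is far from $\overline{\mathbf T}$.

**Corollary IV.1.** *For each fixed $N$, there is an algorithm that computes $\operatorname{dist}(\Phi,\overline{\mathbf T})$ to accuracy $\varepsilon$ for any channel $\Phi$ with rational entries. Its running time is polynomial in $1/\varepsilon$ and the input length.*

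**Proof.** Let $\Sigma$ consist of all unitary channels and all $e^D$ with $D\in\mathfrak d$ and $-\operatorname{Tr}D\le1$. We may take $a$ to be an integer and $\varepsilon\le\frac12$. For $n=\lceil\varepsilon^{-a}\rceil$, the set $\Sigma^n\subset\overline{\mathbf T}$ is $\varepsilon$-dense in $\overline{\mathbf T}$.

Put $\delta=\varepsilon/n$. The set $\Sigma$ is a union of explicit Lipschitz images of a ball of Hamiltonians and a ball of tuples of jump operators. In polynomial time we can thus list a set $\Sigma'$ of rational matrices within Hausdorff distance $\delta$ of $\Sigma$.

Start from $\mathcal R_0=\{\mathrm{id}\}$. Obtain $\mathcal R_{k+1}$ by rounding $\Sigma'\mathcal R_k$, with error at most $\delta$, to a fixed grid of mesh comparable to $\delta$. The Hausdorff distance $e_k$ between $\mathcal R_k$ and $\Sigma^k$ obeys
$$e_{k+1}\le(1+\delta)e_k+2\delta,$$
so $e_k\le4\varepsilon$ for all $k\le n$. In particular, each $\mathcal R_k$ has $O(\delta^{-N^4})$ elements.

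Output the least distance from $\Phi$ to $\mathcal R_n$, evaluating norms on an $\varepsilon$-net of pure states. The error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

## Conclusions

In each fixed dimension, the Kossakowski-Lindblad wedge generates the infinitesimal divisible channels at a uniform polynomial rate. However long a Markovian evolution runs, its end point can be reproduced to accuracy $\varepsilon$ with dissipation and number of factors polynomial in $1/\varepsilon$.

The closure in the definition of the Lie semigroup is needed already for a qubit and arbitrarily near the identity. For determinants bounded below, approximate generation with free unitary control takes on the order of $\varepsilon^{-(N^2-3)/2}$ dissipators.

Some exponents remain undetermined. The best value of $a(N)$ is at least $1/2$, but our value comes from an induction over the rank and from Łojasiewicz's inequality, and it is presumably far from optimal. The algorithm of Section IV is accordingly not a practical one. We also do not know whether the exponent $(N^2-3)/2$ persists without a bound on the determinant.
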